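# A SHARP SATURATION THRESHOLD FOR TEMPORAL DECOMPOSITION OF LINEAR-QUADRATIC PROBLEMS WITH TIME-INVARIANT DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping temporal decomposition of a linear-quadratic problem with box constrained controls is known to be exponentially accurate when the active sets are uniformly controllable. We ask what proportion of the controls may saturate when nothing is known about where they do so. We assume bounded data, uniformly positive definite weights, boxes that contain a fixed neighborhood of the origin, and controllable time-invariant dynamics of spectral radius one. A control counts as saturated when it is within a fixed margin of a bound. The answer is a number $\kappa$ that depends only on the dynamics. If the saturated proportion in each buffer is at most $\kappa-\varepsilon$, for either the exact or the computed solution, then the error is exponentially small in the overlap. At proportion $\kappa$, no method that uses only local data has better than polynomial worst-case accuracy. For a single input, $\kappa=1$ unless the ratio of two distinct eigenvalues on the unit circle is a root of unity. For a single-input planar rotation with unit weights and a frequency of irrationality exponent $\mu$, we also find the critical exponents. The worst-case decay rate vanishes at the threshold with exponent $\mu$. With no restriction on saturation, the worst-case error decays with exponent $\mu/(2\mu-1)$, which is $2/3$ for almost every frequency.

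**Key words.** optimal control, temporal decomposition, input saturation, sensitivity analysis, linear recurrences, Diophantine approximation

**AMS subject classifications.** 49N10, 49M27, 90C31, 11B37

## 1. Introduction

Planning studies for power systems simulate hourly operation over many years, and the resulting optimization problems are often too long to solve in one piece. A practical remedy [1] is to cut the horizon into subintervals, pad each with a buffer of $\Omega$ periods on either side, solve the padded problems independently, and discard the buffers. Ramp limits make this scheme hard to analyze. A generator that is held at its ramp limit does not react to a small error, so an error made at the start of a buffer may be carried across it.

Xu and Anitescu [14] analyzed the scheme for linear-quadratic problems. We study their formulation with constant matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$:

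$$\min_{u,x}\quad \sum_{k=0}^{N-1}u_k^TR_ku_k+\sum_{k=0}^{N}(x_k-d_k)^TQ_k(x_k-d_k)\tag{1.1a}$$

$$\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k,\qquad u_k\in\mathcal U_k,\qquad 0\le k<N.\tag{1.1b}$$

Here $x_0$ is given, $d_k$ is a reference trajectory, and each $\mathcal U_k$ is a box. It is proved in [14] that the error decays exponentially in $\Omega$ if the unsaturated controls control the system uniformly over every window of $t$ periods. This must hold along a continuum of problems that joins the guessed boundary data to the exact ones.

Exponential decay has since been established for receding horizons [15], nonlinear dynamics [5, 6], evolution equations [2], and graph-structured programs [11]. Where inequality constraints are present, these results assume uniform controllability of the active sets or a uniform linear independence constraint qualification. If $A$ has an eigenvalue on the unit circle, both conditions exclude arbitrarily long runs of full saturation. An example of Lin et al. [4, Appendix I] shows that exponential decay can fail without such regularity.

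The experiments in [14, section 4] record two statistics of the optimal controls: the longest saturated run and the proportion that are saturated. For the tightest ramp limit, the longest run is 91 hours and more than 85% of the controls are saturated. Yet a buffer of less than 24 hours gives a relative error below $10^{-5}$. The theory uses only the first statistic, which says little about a buffer shorter than the run. This suggests a question about the second. *How large a proportion of the controls can saturate, in an arbitrary pattern, before temporal decomposition stops being exponentially accurate?*

We answer it under Assumption 2.1 below. That is, $(A,B)$ is controllable, $A$ has spectral radius at most one, the data are bounded, the weights are uniformly positive definite, and the boxes contain a fixed neighborhood of the origin. A control within a fixed margin $\delta$ of a bound counts as saturated. We define a critical proportion $\kappa=\kappa(A,B)$ and prove the following.

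- If the saturated proportion in each buffer is at most $\kappa-\varepsilon$, the error is at most $Ce^{-\gamma\Omega}$ (Theorem 3.3). Saturated runs may be arbitrarily long. Only one solution has to be inspected, and it may be the computed one.
- At proportion $\kappa$, there are instances with unit weights on which no method that uses only local data has better than polynomial accuracy (Theorem 3.6).
- For a single-input planar rotation with irrational frequency and unit weights, $\kappa=1$. The exponents near and at the threshold are explicit functions of the irrationality exponent of the frequency (Theorem 4.4). For almost every frequency, an unsaturated proportion $f$ gives the worst-case rate $\gamma=f^{2+o(1)}$, and the worst-case error with no restriction on saturation is $\Omega^{-2/3+o(1)}$.
- For the scalar production cost model of [14], it suffices that the ramp limit exceed the mean absolute change of the reference on each buffer by a fixed factor larger than one (Corollary 5.1). This condition involves the data alone.

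These results do not contain those of [14], which allow time-varying dynamics and need no margin.

We compare two solutions directly, through the pairing of their state and adjoint differences. This pairing is a standard tool in turnpike theory [8], and deriving decay from an inequality between an energy and its increments goes back to Toupin [13]. The effect of roots of unity is known from linear systems that lose data. Park and Sahai [7] showed that cycles of eigenvalues govern the critical erasure probability in Kalman filtering. Jungers, Kundu, and Heemels [3] used Skolem's theorem to decide controllability under dropouts. We borrow their viewpoint and treat a saturated control as an erasure. In our problem, however, the erasures are chosen by the optimizer, and they differ between the two solutions being compared.

Section 2 derives estimates that hold for arbitrary active sets and defines $\kappa$. Section 3 proves that $\kappa$ is the threshold. Sections 4 and 5 treat the oscillator and the production cost model. Three auxiliary proofs are collected in Appendix A.

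## 2. Box constrained problem with arbitrary active sets

We write $\|\cdot\|$ for the Euclidean norm and $B_j$ for the $j$th column of $B$. The following assumption is in force throughout.

**Assumption 2.1.** For some $M\ge1$:

(a) $(A,B)$ is controllable and $A$ has spectral radius at most one.

(b) $Q_k$ and $R_k$ are symmetric with eigenvalues in $[1/M,M]$.

(c) $[-1/M,1/M]^m\subset\mathcal U_k\subset[-M,M]^m$.

(d) The references $d_k$ and all initial states, exact or guessed, have norm at most $M$.

The spectral condition is needed if arbitrary guesses are to be allowed. Without it, a large enough guess makes the state grow exponentially under every feasible control.

The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $A,B,M$ and on the parameters $\delta,\varepsilon$ where these occur.

### 2.1. Comparing two solutions

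Consider problem (1.1) on an interval $[n_1,n_2]$. A feasible trajectory is its unique solution if and only if the adjoint variables defined by $\lambda_{n_2}=0$ and

$$\lambda_{k-1}=A^T\lambda_k+Q_k(x_k-d_k),\qquad n_1\le k\le n_2,\tag{2.1a}$$

satisfy

$$(R_ku_k+B^T\lambda_k)^T(u-u_k)\ge0\quad\text{for all }u\in\mathcal U_k,\qquad n_1\le k<n_2.\tag{2.1b}$$

**Lemma 2.2.** *On every interval, the solution satisfies $\|x_k\|\le C$ and $\|\lambda_k\|\le C$ for all $k$.*

The proof is in Appendix A.1. The corresponding bounds in [14, section 2.2] assume a controllable active set.

Now take the solution on $[0,N]$ and the solution on $[n_1,n_2]\subset[0,N]$ from some initial state. Let $y_k,v_k,\psi_k$ be the differences of their states, controls, and adjoints. On $[n_1,n_2]$ we have

$$y_{k+1}=Ay_k+Bv_k,\qquad \psi_{k-1}=A^T\psi_k+Q_ky_k.\tag{2.2}$$

Testing (2.1b) for each solution with the control of the other, and adding, gives

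$$g_k:=-\psi_k^TBv_k\ \ge\ v_k^TR_kv_k.\tag{2.3}$$

**Definition 2.3.** *Let $\delta>0$. A pair $(k,j)$ is $\delta$-free for a solution if the $j$th component of $u_k$ is at distance at least $\delta$ from both of its bounds. Otherwise it is $\delta$-saturated.*

**Lemma 2.4.** *If $(k,j)$ is $\delta$-free for one of the two solutions, then $|B_j^T\psi_k|\le C\|v_k\|$.*

*Proof.* If $\|v_k\|<\delta$, component $j$ is strictly between its bounds in both solutions. Then (2.1b) gives $B_j^T\psi_k=-(R_kv_k)_j$. If $\|v_k\|\ge\delta$, Lemma 2.2 gives $|B_j^T\psi_k|\le C\le C\|v_k\|/\delta$. ∎

Let $\Pi$ be the spectral projector of $A^T$ for its eigenvalues inside the unit disk. For a small $\eta>0$, define

$$H(z)=\sum_{l\ge0}\|(A^T)^l\Pi z\|^2,\qquad \Phi_k=\psi_{k-1}^Ty_k-\eta H(\psi_{k-1}),\qquad n_1\le k\le n_2.$$

**Proposition 2.5.** *One can choose $\eta$, depending only on $A,B,M$, so that $|\Phi_k|\le C$ and*

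$$\Phi_k-\Phi_{k+1}\ge c\left(\|y_k\|^2+\|v_k\|^2+\|\Pi\psi_k\|^2\right),\qquad n_1\le k<n_2.\tag{2.4}$$

*Moreover, $\Phi_{n_1}\le0$ if $y_{n_1}=0$, and $\Phi_{n_2}\ge0$ if $n_2=N$.*

*Proof.* The bound on $|\Phi_k|$ follows from Lemma 2.2. By (2.2),

$$\psi_{k-1}^Ty_k-\psi_k^Ty_{k+1}=y_k^TQ_ky_k+g_k.$$

Since $H(A^Tz)=H(z)-\|\Pi z\|^2$, we also have

$$H(\psi_{k-1})\le H(A^T\psi_k)+C\|\Pi\psi_k\|\|y_k\|+C\|y_k\|^2\le H(\psi_k)-\tfrac12\|\Pi\psi_k\|^2+C\|y_k\|^2.$$

Together with (2.3), these give (2.4) for small $\eta$. If $y_{n_1}=0$, then $\Phi_{n_1}=-\eta H(\psi_{n_1-1})\le0$. If $n_2=N$, then $\psi_N=0$, so $\Phi_N=y_N^TQ_Ny_N-\eta H(Q_Ny_N)$, which is nonnegative for small $\eta$. ∎

### 2.2. The critical proportion

Inequality (2.4) controls the stable part of $\psi$ whatever the active sets are. The remaining part can be seen only at free controls. Let $\mathcal N=\ker\Pi$ be the real invariant subspace of $A^T$ for its eigenvalues of modulus one. On this subspace $A^T$ is invertible.

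**Definition 2.6.** *A neutral mode is a nonzero sequence $(w_k)_{k\in\mathbb Z}$ in $\mathcal N$ with $w_{k-1}=A^Tw_k$. Its support is the set of pairs $(k,j)$ with $B_j^Tw_k\ne0$.*

We use the following uniform form of the Skolem–Mahler–Lech theorem, due to Schmidt [10]. Let $z_\nu$ be finitely many distinct nonzero complex numbers such that no ratio of two of them is a root of unity, and let $f_\nu$ be nonzero polynomials. Then the number of $l\in\mathbb Z$ with $\sum_\nu f_\nu(l)z_\nu^l=0$ is bounded by a function of the order $\sum_\nu(1+\deg f_\nu)$.

Consider the eigenvalues of $A$ of modulus one together with their ratios. Fix an integer $q\ge1$ such that every root of unity among these numbers is a $q$th root of unity. Then $-1$ is not an eigenvalue of $A^q$. A *class* is a set of pairs $\{(k,j):k\equiv a \bmod q\}$ with $a$ and $j$ fixed, so there are $qm$ classes. A neutral mode *occupies* a class if its support meets that class.

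**Lemma 2.7.** *There is a $Z$, depending only on $n$, such that the support of a neutral mode contains all but at most $Z$ pairs of each class that the mode occupies.*

*Proof.* The sequence $l\mapsto B_j^Tw_{a+ql}$ is a nonzero sum of the above form, of order at most $n$. Its bases are distinct numbers $\zeta^{-q}$, where $\zeta$ is an eigenvalue of modulus one. If $(\zeta/\zeta')^q$ is a root of unity, then so is $\zeta/\zeta'$, and hence $\zeta^q=\zeta'^q$. Thus Schmidt's theorem applies. ∎

The support of a neutral mode therefore has a density among all pairs, equal to the number of occupied classes divided by $qm$.

**Definition 2.8.** *The critical proportion $\kappa=\kappa(A,B)$ is the least density of the support of a neutral mode. If $\mathcal N=\{0\}$, we set $\kappa=\infty$.*

In the language of coding theory, $\kappa$ is the relative minimum distance of the code formed by the sequences $(B^Tw_k)$.

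**Proposition 2.9.** *Suppose that $A$ has an eigenvalue of modulus one.*

(a) *We have $1/(nm)\le\kappa\le1$.*

(b) *If $m=1$, then $\kappa=1$ if and only if no ratio of two distinct eigenvalues of modulus one is a root of unity.*

(c) *If $m=1$ and $A$ is the planar rotation by $\pi a/\ell$, with $a$ and $\ell\ge2$ coprime, then $\kappa=1-1/\ell$.*

(d) *If $A=B=I_n$, then $\kappa=1/n$.*

The proof is in Appendix A.2. By (b), every single-input chain of integrators has $\kappa=1$.

## 3. Temporal decomposition below and at the threshold

We use the scheme of [14]. Let $N=n_0p$ and $0<\Omega<p$, and put

$$S_i=[(i-1)p,\,ip],\qquad F_i=[(i-1)p-\Omega,\,ip+\Omega]\cap[0,N],\qquad 1\le i\le n_0.$$

The *buffers* of $S_i$ are the sets of control times $[(i-1)p-\Omega,(i-1)p)$, if $i>1$, and $[ip,ip+\Omega)$, if $i<n_0$. Subproblem $i$ is problem (1.1) on $F_i$. It starts from $x_0$ if $i=1$ and from an arbitrary guess otherwise. We call its solution the *computed* solution, and the solution on $[0,N]$ the *exact* solution. With the notation of section 2.1 on $F_i$, the error on $S_i$ is given by

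$$\operatorname{err}_i^2=\sum_{k=(i-1)p}^{ip}\|y_k\|^2+\sum_{k=(i-1)p}^{ip-1}\|v_k\|^2.$$

Let $J^*$ be the optimal value of (1.1). Let $J_i$ be the cost of the computed solution over the stages $(i-1)p\le k<ip$, with the terminal cost added when $i=n_0$.

A *block* is a set $[k,k+L)$ of consecutive control times of $F_i$. For $K\ge1$, we call it *$K$-contracting* if

$$\max\{|\Phi_k|,|\Phi_{k+L}|\}\le K(\Phi_k-\Phi_{k+L}).\tag{3.1}$$

**Proposition 3.1.** *If each buffer of $S_i$ contains at least $G$ disjoint $K$-contracting blocks, then $\operatorname{err}_i^2\le Ce^{-G/K}$, with $C$ independent of $G$ and $K$.*

*Proof.* By (2.4), $\Phi$ is nonincreasing. Hence its positive part $\Phi^+$ is nonincreasing and its negative part $\Phi^-$ is nondecreasing. On a $K$-contracting block, (3.1) gives

$$\Phi^+_{k+L}\le(1-1/K)\Phi_k^+,\qquad \Phi_k^-\le(1-1/K)\Phi^-_{k+L}.$$

We use the first inequality in the left buffer and the second in the right buffer. Since $|\Phi|\le C$, both $\Phi^+_{(i-1)p}$ and $\Phi^-_{ip}$ are at most $Ce^{-G/K}$. If a buffer is absent, the corresponding quantity is zero by Proposition 2.5. Summing (2.4), and bounding $y_{ip}$ by the dynamics, we obtain

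$$\operatorname{err}_i^2\le C(\Phi_{(i-1)p}-\Phi_{ip})\le C(\Phi^+_{(i-1)p}+\Phi^-_{ip})\le Ce^{-G/K}.\qquad∎$$

Nothing is required of the periods between the blocks. Call a block *good* for a solution if the support of every neutral mode contains a $\delta$-free pair of that solution whose time lies in the block.

**Proposition 3.2.** *For each $L$ there is a $K=K(A,B,M,\delta,L)$ such that every block of length $L$ that is good for the exact or the computed solution is $K$-contracting.*

*Proof.* Let $D=\Phi_k-\Phi_{k+L}$ and $k'=k+L-1$. By (2.4), the vectors $y_l$, $v_l$, and $\Pi\psi_l$ have norm at most $C\sqrt D$ for $k\le l\le k'$. Define $w_{k'}=(I-\Pi)\psi_{k'}$ and $w_{l-1}=A^Tw_l$. Backward induction in (2.2) gives

$$\|\psi_l-w_l\|\le C\sqrt D,\qquad k-1\le l\le k',$$

where $C$ may now depend on $L$. By Lemma 2.4, it follows that $|B_j^Tw_l|\le C\sqrt D$ at every $\delta$-free pair $(l,j)$ of the block.

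Because the block is good, the linear map that sends $z\in\mathcal N$ to the numbers $B_j^T(A^T)^{k'-l}z$, indexed by these pairs, is injective. There are at most $2^{mL}$ such maps, so their inverses are uniformly bounded. Hence $\|w_{k'}\|\le C\sqrt D$, and so $\|\psi_{k-1}\|\le C\sqrt D$. It follows that $|\Phi_k|\le CD$ and $|\Phi_{k+L}|\le(C+1)D$. ∎

**Theorem 3.3.** *Let Assumption 2.1 hold and let $\delta,\varepsilon>0$. There are $C,\gamma>0$, depending only on $A,B,M,\delta,\varepsilon$, with the following property. Suppose that on each buffer of $S_i$ either the exact or the computed solution has at most $(\kappa-\varepsilon)m\Omega$ pairs that are $\delta$-saturated. Then*

$$\operatorname{err}_i\le Ce^{-\gamma\Omega}.$$

*If this holds for every $i$, then $|J^*-\sum_iJ_i|\le CNe^{-\gamma\Omega}$.*

*Proof.* If $\kappa=\infty$, every block of length one is good. Otherwise we may assume $\varepsilon\le\kappa\le1$. Choose a positive multiple $L$ of $q$ with $qZ\le\varepsilon L/2$. In a block of length $L$, each class has $L/q$ pairs. By Lemma 2.7, the support of any neutral mode has at least

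$$\kappa mL-qmZ\ge(\kappa-\varepsilon/2)mL$$

pairs in the block. A block that is not good therefore contains at least this many $\delta$-saturated pairs.

Place $\lfloor\Omega/L\rfloor$ disjoint blocks of length $L$ in a buffer. The number that are not good is at most

$$\frac{\kappa-\varepsilon}{\kappa-\varepsilon/2}\cdot\frac\Omega L\le\Big(1-\frac\varepsilon2\Big)\frac\Omega L.$$

So at least $\varepsilon\Omega/(2L)-1$ blocks are good. In both cases, Propositions 3.1 and 3.2 give the first claim. The second follows because the stage costs are uniformly Lipschitz on the bounded set provided by Lemma 2.2. ∎

The hypothesis on the computed solution can be checked by each processor without communication.

We next show that $\varepsilon$ cannot be taken to be zero. Call an instance *normalized* if

$$Q_k=I,\qquad R_k=I,\qquad \mathcal U_k=[-1,1]^m,\qquad n_0=3,\qquad p=\Omega+1.$$

Then $N=3\Omega+3$ and $F_2=[1,N-1]$. Condition (2.1b) becomes $u_k=\operatorname{sat}(-B^T\lambda_k)$, where $\operatorname{sat}$ clips each component to $[-1,1]$. A *local method* is any rule that estimates the exact states on $S_2$ without knowing $x_0$ or $d_N$. Temporal decomposition with a fixed guess is one such method.

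**Definition 3.4.** *Let $P$ be a set of pairs $(k,j)$ with $0\le k<N$.*

(a) *A realization of $P$ with bound $M_0$ is a triple $(x,u,\lambda)$ with $x_{k+1}=Ax_k+Bu_k$, $u_k=\operatorname{sat}(-B^T\lambda_k)$, and $\|x_k\|,\|\lambda_k\|\le M_0$, such that $|B_j^T\lambda_k|\ge2$ on $P$ and $B_j^T\lambda_k=0$ off $P$.*

(b) *A variation of $P$ is a triple $(y,v,\psi)$ with $y_{k+1}=Ay_k+Bv_k$ for $0\le k<N$ and $\psi_{k-1}=A^T\psi_k+y_k$ for $0<k<N$, such that $v_k(j)=0$ on $P$ and $v_k(j)=-B_j^T\psi_k$ off $P$. Its size is*

$$\sigma=\max\{\|y_0\|,\|y_N\|,\|\psi_0\|,\dots,\|\psi_{N-1}\|\}.$$

**Lemma 3.5.** *Suppose $P$ has a realization with bound $M_0$ and a variation of size $\sigma>0$. Then there are two normalized instances that differ only in $x_0$ and $d_N$ and have the following properties.*

(a) *They satisfy Assumption 2.1 with an $M$ that depends only on $A,B,M_0$.*

(b) *For every $\delta\le1/2$, the set of $\delta$-saturated pairs of each exact solution is $P$.*

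(c) *For each $k\in S_2$, every local method has error at least $c\|y_k\|/\sigma$ in $x_k$ on one of the two instances. Here $c$ depends only on $B$.*

*Proof.* Put $d_0=0$ and $d_k=x_k+A^T\lambda_k-\lambda_{k-1}$ for $0<k<N$. Let $t=1/(2(1+\|B\|)\sigma)$. For $h\in\{0,t\}$ we have $|hB_j^T\psi_k|\le1/2$. Hence $(x,u,\lambda)+h(y,v,\psi)$ satisfies (2.1) for the initial state $x_0+hy_0$ and the terminal reference

$$d_N=x_N-\lambda_{N-1}+h(y_N-\psi_{N-1}).$$

Its controls equal $\pm1$ on $P$ and have modulus at most $1/2$ off $P$. This gives (a) and (b). The two exact states at time $k$ differ by $ty_k$, while a local method returns the same estimate for both. This gives (c). ∎

**Theorem 3.6.** *Let $(A,B)$ satisfy Assumption 2.1(a) with $\kappa<\infty$. Let $r$ be the largest size of a Jordan block of $A$ with an eigenvalue of modulus one. There are $M,c>0$ such that, for every positive multiple $\Omega$ of $q$, there are two normalized instances that satisfy Assumption 2.1 and have the following properties.*

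(a) *For every $\delta\le1/2$, both exact solutions have exactly $\kappa m\Omega$ pairs that are $\delta$-saturated in each buffer.*

(b) *On one of the two instances, every local method has a state error of at least $c\,\Omega^{-(3r-2)}$ in $S_2$.*

*Proof.* Let $w$ be a neutral mode whose support has density $\kappa$, and let $P$ be the union of the classes that it occupies. Each buffer contains $\kappa m\Omega$ pairs of $P$.

We first realize $P$. By Lemma 2.7, for each $0\le a<q$ there is a $k_a\equiv a\bmod q$ such that $B_j^Tw_{k_a}\neq0$ exactly when $(a,j)\in P$. Put $\lambda_a=\Lambda w_{k_a}$, with $\Lambda$ so large that the nonzero numbers $B_j^T\lambda_a$ have modulus at least $2$. Extend by $\lambda_{k+q}=-\lambda_k$, and set $u_k=\operatorname{sat}(-B^T\lambda_k)$. Since $I+A^q$ is invertible, there is an $x_0$ for which $x_q=-x_0$. Then $x_{k+q}=-x_k$ for all $k$, so the bound of this realization does not depend on $N$.

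To obtain a variation, minimize $\sum_{k\le N}\|y_k\|^2+\sum_{k<N}\|v_k\|^2$ subject to the dynamics, to $y_0=w_{-1}/\|w_{-1}\|$, and to $v_k(j)=0$ on $P$. The minimizer and its adjoint, with $\psi_N=0$, form a variation. We have $\|A^k\|\le CN^{r-1}$ for $k\le N$, so comparison with $v=0$ gives $\sum\|y_k\|^2\le CN^{2r-1}$. By the Cauchy–Schwarz inequality,

$$\|\psi_k\|\le CN^{r-1}\sum_l\|y_l\|\le CN^{2r-1}.$$

Thus $\sigma\le CN^{2r-1}$.

Finally, $w_k^TBv_k=0$, because $v_k(j)=0$ on $P$ and $B_j^Tw_k=0$ off $P$. Therefore $w_k^Ty_{k+1}=w_{k-1}^Ty_k$, and this quantity equals $\|w_{-1}\|$ for all $k$. Since $\|w_{k-1}\|\le CN^{r-1}$, we get $\|y_k\|\ge cN^{1-r}$. Lemma 3.5 completes the proof. ∎

When the eigenvalues of modulus one are semisimple, the lower bound is $c/\Omega$.

## 4. Critical exponents for an oscillator

Theorem 3.3 does not say how $\gamma$ behaves as $\varepsilon\to0$, and Theorem 3.6 gives only a lower bound at the threshold. We now determine both exponents for the system

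$$A=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q_k=I,\qquad R_k=1,\qquad \mathcal U_k=[-1,1],\tag{4.1}$$

where $\theta/\pi$ is irrational. By Proposition 2.9(b), $\kappa=1$. Since $m=1$, we identify pairs with times.

**Lemma 4.1.** *Suppose that the times outside $P$ are at least three apart. Then $P$ has a realization with a bound that depends only on $\theta$.*

The proof is in Appendix A.3. Fix $0<\delta\le1/2$, and fix $M$ large enough for the instances that Lemma 3.5 builds from these realizations.

For $0\le f\le1$, let $\mathcal E(\Omega,f)$ be the supremum of $\max_{k\in S_i}\|y_k\|$. It is taken over all horizons, partitions, references, and initial states allowed by Assumption 2.1, and over all $1<i<n_0$ for which the exact solution has at least $f\Omega$ times that are $\delta$-free in each buffer. Thus $\mathcal E(\Omega,0)$ is the worst error with no restriction on saturation. The worst-case decay rate is

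$$\gamma(f)=\liminf_{\Omega\to\infty}\frac{-\log\mathcal E(\Omega,f)}{\Omega}.$$

We work in the rotating frame $Y_k=A^{-k}y_k$, $\Psi_k=A^{-k-1}\psi_k$, $\beta_k=A^{-k-1}B$. Since $\operatorname{sat}$ is nondecreasing and 1-Lipschitz, there are $s_k\in[0,1]$ with

$$Y_{k+1}=Y_k+\beta_kv_k,\qquad \Psi_{k-1}=\Psi_k+Y_k,\qquad v_k=-s_k\beta_k^T\Psi_k.\tag{4.2}$$

Eliminating $Y$ and $v$ gives

$$\Psi_{k+1}-2\Psi_k+\Psi_{k-1}=s_k\beta_k\beta_k^T\Psi_k.\tag{4.3}$$

Conversely, a solution of (4.3) with $s_k=0$ on $P$ and $s_k=1$ off $P$ defines a variation of $P$. Here $\Pi=0$, so $\Phi_k=\Psi_{k-1}^TY_k$. The unit vectors $\beta_k$ and $\beta_{k+\ell}$ make the angle $\ell\theta$, so

$$\|z\|\le\frac{|\beta_k^Tz|+|\beta_{k+\ell}^Tz|}{|\sin\ell\theta|},\qquad z\in\mathbb R^2,\quad \ell\ge1.\tag{4.4}$$

We write $\omega(T)=\min_{1\le\ell\le T}|\sin\ell\theta|$.

**Proposition 4.2.**

(a) *For $0<f\le1$ we have $\gamma(f)\ge cf\,\omega(2/f)$, with $c$ independent of $f$.*

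(b) *If $\ell\ge3$, $f<1/\ell$, and $|\sin\ell\theta|$ is below a certain absolute constant, then $\gamma(f)\le10|\sin\ell\theta|/\ell$.*

*Proof.* (a) Let $k$ and $k+\ell$ be $\delta$-free, and put $D=\Phi_k-\Phi_{k+\ell+1}$. By (2.4) and (4.2), the vectors $\Psi_k,\dots,\Psi_{k+\ell}$ lie within $C\sqrt{\ell D}$ of each other. By Lemma 2.4, $|\beta_k^T\Psi_k|$ and $|\beta_{k+\ell}^T\Psi_{k+\ell}|$ are at most $C\sqrt D$. Hence (4.4) gives

$$\|\Psi_j\|\le C\sqrt{\ell D}/|\sin\ell\theta|,\qquad k\le j\le k+\ell.$$

Some $j\in(k,k+\ell]$ has $\|Y_j\|\le C\sqrt{D/\ell}$, and for this $j$ we get $|\Phi_j|\le CD/|\sin\ell\theta|$. Both $\Phi_k$ and $\Phi_{k+\ell+1}$ are within $D$ of $\Phi_j$. So the block $[k,k+\ell+1)$ is $K$-contracting with $K=C/|\sin\ell\theta|$.

A buffer has at least $f\Omega-1$ gaps between consecutive $\delta$-free times, and fewer than $f\Omega/2$ of them are longer than $2/f$. Taking every other one of the remaining gaps gives at least $f\Omega/4-1$ disjoint blocks with $K=C/\omega(2/f)$. Proposition 3.1 gives the claim.

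(b) Let $P$ consist of all times except those of the form $j\ell-1$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\alpha\in(-\pi/2,\pi/2)$ be congruent to $\ell\theta$ modulo $\pi$. Then $\alpha\neq0$ and $\beta_{j\ell-1}=\pm e^{-\mathrm ij\alpha}$. For $\xi\ge0$ put $\Gamma=2\cosh(\xi-\mathrm i\alpha)-2$, so that

$$|\Gamma|=2(\cosh\xi-\cos\alpha)>0,\qquad \operatorname{Re}\Gamma=2(\cosh\xi\cos\alpha-1).$$

Define $\Psi_{j\ell-1}=\overline\Gamma e^{j(\xi-\mathrm i\alpha)}$ for $j\in\mathbb Z$, and interpolate linearly. Then (4.3) holds on $P$ with $s_k=0$. At $k=j\ell-1$ with $s_k=1$, its two sides are $e^{j(\xi-\mathrm i\alpha)}$ times $|\Gamma|^2/\ell$ and $\operatorname{Re}\Gamma$, respectively.

At $\xi=0$ we have $\operatorname{Re}\Gamma<0$. At $\xi=2|\alpha|$ we have $\operatorname{Re}\Gamma=3\alpha^2+O(\alpha^4)$ and $|\Gamma|^2=O(\alpha^4)$. For small $|\alpha|$, the two sides therefore agree at some $\xi\in(0,2|\alpha|)$.

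The resulting variation has $\|Y_k\|\ge c_\ell>0$ for $k\ge0$, and its size is at most $C_\ell e^{\xi N/\ell}$. For large $\Omega$, each buffer contains at least $f\Omega$ times outside $P$. Lemmas 3.5 and 4.1 now give $\gamma(f)\le3\xi/\ell\le6|\alpha|/\ell\le3\pi|\sin\ell\theta|/\ell$. ∎

For the threshold itself we use the Diophantine condition

$$|\sin\ell\theta|\ge c_\tau\ell^{-\tau}\quad\text{for all }\ell\ge1\text{ and some }c_\tau>0.\tag{4.5}$$

**Proposition 4.3.** *Let $\Omega\ge3$.*

(a) *We have $\mathcal E(\Omega,0)\le C\Omega^{-1/2}$. If (4.5) holds, then $\mathcal E(\Omega,0)\le C_\tau\Omega^{-(1+\tau)/(1+2\tau)}$.*

(b) *If $3\le\ell\le\Omega$ and $\rho=|\sin\ell\theta|$, then $\mathcal E(\Omega,0)\ge c\,(\ell/\rho+\rho\Omega)^{-1}$.*

*Proof.* (a) Shift time so that the point of $S_i$ under consideration is $0$. Then $F_i\supset[-\Omega,\Omega]$. Let $X=\|Y_0\|$, which we may assume is positive, and let $a_j=\|\Psi_j\|\le C$. By (4.3),

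$$a_{j+1}+a_{j-1}\ge\|(2I+s_j\beta_j\beta_j^T)\Psi_j\|\ge2a_j.$$

So $a_j$ is convex and bounded on $[-\Omega,\Omega]$. For $1\le L\le\Omega/2$, the increments $a_{L+1}-a_L$ and $a_{-L-1}-a_{-L}$ are therefore at most $C/\Omega$.

By (4.2), $a_{j+1}^2-2a_j^2+a_{j-1}^2=\|Y_j\|^2+\|Y_{j+1}\|^2+2g_j$, where $g_j=|v_j|\,|\beta_j^T\Psi_j|$. Summing over $|j|\le L$ gives

$$E_L:=\sum_{|j|\le L}\left(\|Y_j\|^2+\|Y_{j+1}\|^2+2g_j\right)\le\frac C\Omega\max_{|j|\le L+1}a_j\le\frac C\Omega.\tag{4.6}$$

Let $L$ be the least integer in $[1,\Omega/2]$ such that each of $[-L,-1]$ and $[1,L]$ contains a $j$ with $\|Y_j\|\le X/2$. If there is no such $L$, then $E_{\lfloor\Omega/2\rfloor}\ge\lfloor\Omega/2\rfloor X^2/4$. In that case $X\le C/\Omega$ and we are done. Otherwise, minimality gives

$$LX^2/4\le E_L,\qquad\text{and hence}\qquad X\le C(L\Omega)^{-1/2}.\tag{4.7}$$

This proves the first bound.

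By the choice of $L$, the sum of $|v_j|$ over each of $[-L,-1]$ and $[0,L-1]$ is at least $X/2$. Since $\sum_{|j|\le L}g_j\le E_L/2$, each of these ranges contains a time $k$ with $|\beta_k^T\Psi_k|\le E_L/X$. Moreover, the vectors $\Psi_j$ with $|j|\le L+1$ lie within $2\sqrt{LE_L}$ of each other, and $2\sqrt{LE_L}\le4E_L/X$ by (4.7). Applying (4.4) at the two times gives

$$\max_{|j|\le L+1}a_j\le\frac{10E_L}{X\,\omega(2L)}.$$

We insert this in the first inequality of (4.6) and cancel $E_L$. The result is $X\le C/(\Omega\,\omega(2L))$. Under (4.5), therefore,

$$X\le C_\tau\min\{L^\tau/\Omega,\ (L\Omega)^{-1/2}\}\le C_\tau\Omega^{-(1+\tau)/(1+2\tau)}.$$

The last step bounds the minimum by the geometric mean with weights $1/(1+2\tau)$ and $2\tau/(1+2\tau)$.

(b) Let $P$ consist of all times except $k_1=\Omega+1$ and $k_2=k_1+\ell$. Set $Y_0=0$ and $v_{k_1}=1$, choose $v_{k_2}\in\{-1,1\}$ with $v_{k_2}\beta_{k_1}^T\beta_{k_2}\le0$, and let $v=0$ on $P$. Then $Y_k=\beta_{k_1}$ for $k_1<k\le k_2$. For $k>k_2$ we have $\|Y_k\|^2=2-2|\cos\ell\theta|\le2\rho^2$.

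Let $\Psi_{k_1}$ be the solution $z$ of

$$\beta_{k_1}^Tz=-1,\qquad \beta_{k_2}^T(z-\ell\beta_{k_1})=-v_{k_2},$$

and extend by $\Psi_{k-1}=\Psi_k+Y_k$. This is a variation of $P$. By (4.4), $\|z\|\le(\ell+2)/\rho$, so the size is at most $C(\ell/\rho+\rho\Omega)$. Since $\|Y_{k_1+1}\|=1$ and $k_1+1\in S_2$, Lemmas 3.5 and 4.1 give the claim. ∎

In (b), two free controls act in almost the same direction. To correct a small error in the perpendicular direction, the optimizer makes two much larger moves that nearly cancel.

Let $\mu\in[2,\infty]$ be the irrationality exponent of $\theta/\pi$. This is the supremum of the $\nu$ for which $|\theta/\pi-a/\ell|<\ell^{-\nu}$ holds for infinitely many fractions $a/\ell$. Equivalently, $\mu-1$ is the infimum of the $\tau$ for which (4.5) holds. Almost every $\theta$ has $\mu=2$. The number $\theta/\pi$ is *badly approximable* if (4.5) holds with $\tau=1$, as it does for every quadratic irrational [9].

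**Theorem 4.4.** *For the system (4.1) with $\theta/\pi$ irrational, and with $\delta$ and $M$ fixed as above,*

$$\limsup_{f\downarrow0}\frac{\log\gamma(f)}{\log f}=\mu,\qquad \liminf_{\Omega\to\infty}\frac{-\log\mathcal E(\Omega,0)}{\log\Omega}=\frac{\mu}{2\mu-1},$$

*where the last fraction means $1/2$ if $\mu=\infty$. If $\mu=2$, then $\gamma(f)=f^{2+o(1)}$ and $\mathcal E(\Omega,0)=\Omega^{-2/3+o(1)}$. If $\theta/\pi$ is badly approximable, then $\gamma(f)\asymp f^2$ as $f\downarrow0$ and $\mathcal E(\Omega,0)\asymp\Omega^{-2/3}$ as $\Omega\to\infty$.*

*Proof.* Whenever (4.5) holds, Propositions 4.2(a) and 4.3(a) give

$$\gamma(f)\ge c_\tau f^{1+\tau},\qquad \mathcal E(\Omega,0)\le C_\tau\Omega^{-(1+\tau)/(1+2\tau)}.\tag{4.8}$$

If $\mu=\infty$, we use $\mathcal E(\Omega,0)\le C\Omega^{-1/2}$ instead.

If $0<\tau<\mu-1$, then infinitely many $\ell$ satisfy $\rho=|\sin\ell\theta|\le\ell^{-\tau}$. For large such $\ell$, Proposition 4.2(b) gives $\gamma(1/(2\ell))\le10\,\ell^{-1-\tau}$. With $\Omega=\lceil\ell/\rho^2\rceil\ge\ell^{1+2\tau}$, Proposition 4.3(b) gives

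$$\mathcal E(\Omega,0)\ge c\rho/\ell\ge c(\ell\Omega)^{-1/2}\ge c\,\Omega^{-(1+\tau)/(1+2\tau)}.$$

Letting $\tau$ tend to $\mu-1$ in these bounds and in (4.8) proves the two identities.

Finally, suppose that (4.5) holds, so that $\tau\ge1$. For large $T$, Dirichlet's theorem provides an $\ell\le T$ with $\rho\le\pi/T$. By (4.5), it satisfies $\rho\ge c_\tau T^{-\tau}$ and $\ell\ge c'_\tau T^{1/\tau}$. We take $T=1/(2f)$ in Proposition 4.2(b) and $T=\Omega^{1/3}$ in Proposition 4.3(b). For all small $f$ and large $\Omega$, this gives

$$\gamma(f)\le C_\tau f^{1+1/\tau},\qquad \mathcal E(\Omega,0)\ge c''_\tau\,\Omega^{-(1+\tau)/3}.$$

Together with (4.8), these prove the remaining claims on letting $\tau\downarrow1$ or setting $\tau=1$. ∎

The lower bounds on the error come from Lemma 3.5, so no local method has better exponents than temporal decomposition.

## 5. The production cost model

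The model in [14, section 4] has the dynamics $x_{k+1}=x_k+u_k$, the ramp limit $|u_k|\le U$, and the stage cost $c_1(x_k-D_k)^2+c_2x_k^2+u_k^2$, where $D_k$ is the demand. Up to a constant, this is the stage cost of (1.1) with $Q_k=c_1+c_2$, $R_k=1$, and $d_k=c_1D_k/(c_1+c_2)$.

Here $\kappa=1$, and every $\delta$-free time is a good block of length one. By Propositions 3.1 and 3.2, the error is exponentially small in the least number of $\delta$-free hours in a buffer, wherever those hours lie. That number can be bounded from the demand before any problem is solved.

**Corollary 5.1.** *Let Assumption 2.1 hold with $A=B=1$, constant weights $Q$ and $R$, and $\mathcal U_k=[-U,U]$. Let $0<\varepsilon<1$.*

(a) *If $\sum_{k\in I}|d_{k+1}-d_k|\le(1-\varepsilon)U\Omega$ for each buffer $I$ of $S_i$, then $\operatorname{err}_i\le Ce^{-\gamma\Omega}$, where $C,\gamma>0$ depend only on $M$ and $\varepsilon$.*

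(b) *Let $Q=R=U=1$, and replace $1-\varepsilon$ by $1+\varepsilon$ in this hypothesis. If $M$ is large enough in terms of $\varepsilon$, then every local method has worst-case error at least $c/\Omega$ for large $\Omega$.*

*Proof.* (a) For the exact solution, (2.1a) gives

$$\lambda_{k+1}-2\lambda_k+\lambda_{k-1}=-Q\big(u_k-(d_{k+1}-d_k)\big).$$

By (2.1b), $u_k$ has the sign of $-\lambda_k$. Multiplying by the sign of $\lambda_k$, we obtain

$$Q\big(|u_k|-|d_{k+1}-d_k|\big)\le|\lambda_{k+1}|-2|\lambda_k|+|\lambda_{k-1}|.$$

The right side telescopes, so Lemma 2.2 gives $\sum_{k\in I}|u_k|\le(1-\varepsilon)U\Omega+C$. Take $\delta=\varepsilon U/2$. Each $\delta$-saturated time has $|u_k|>(1-\varepsilon/2)U$, so $I$ contains at most $(1-\varepsilon/2)\Omega+C$ of them. Theorem 3.3 applies for large $\Omega$. For bounded $\Omega$, use Proposition 3.1 with $G=0$.

(b) Fix an integer $T>8/\varepsilon$. Let $u_k$ alternate between $T$ steps of $+1$ and $T$ steps of $-1$, and put $x_0=0$ and $\lambda_k=-2u_k$. This realizes the set $P$ of all times. On $F_2$, the reference from Lemma 3.5 equals $x_k$ except at multiples of $T$, where it differs from $x_k$ by $4$. Its total variation over a buffer is thus at most $\Omega+8(\Omega/T+2)$, which is at most $(1+\varepsilon)\Omega$ for large $\Omega$. The variation $y_k=1$, $v_k=0$, $\psi_k=N-k$ has size $N$, and Lemma 3.5 gives the claim. ∎

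## 6. Conclusions

Under Assumption 2.1, the exponential accuracy of temporal decomposition can be certified by counting the controls that lie near a bound. The admissible proportion is exactly the least density $\kappa$ of the support of a neutral mode. For a single input and no root of unity among the ratios of distinct eigenvalues of modulus one, any fixed proportion below one is admissible. For the oscillator (4.1), the exponents near and at the threshold are determined by how well the frequency is approximated by rationals. In the scalar production cost model, the count follows from comparing the ramp limit with the mean absolute change of the reference.

We have not treated time-varying dynamics or state constraints, and we have found the critical exponents only for one oscillator with unit weights. With many inputs, $\kappa$ can be small, as Proposition 2.9(d) shows. Propositions 3.1 and 3.2 still apply in that case whenever the observed pattern contains many good blocks.

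## Appendix A. Proofs of results in sections 2 and 4

### A.1. Proof of Lemma 2.2

Under Assumption 2.1(a), every state can be steered to the origin in finite time with controls in any prescribed neighborhood of zero [12]. We apply this to the vertices of the cube $[-M,M]^n$, continue with zero controls, and take convex combinations. This gives a trajectory $(\bar x,\bar u)$ with $\bar x_{n_1}=x_{n_1}$, $\|\bar u_k\|_\infty\le1/(2M)$, and $\|\bar x_k\|\le C$ for all $k\ge n_1$.

Put $V_k=\lambda_{k-1}^T(x_k-\bar x_k)$ for $n_1\le k\le n_2$, and $V_{n_2+1}=0$. Then $V_{n_1}=0$, and (2.1a) gives

$$V_k-V_{k+1}=(x_k-d_k)^TQ_k(x_k-\bar x_k)-\lambda_k^TB(u_k-\bar u_k),$$

where the last term is absent for $k=n_2$. Testing (2.1b) with $u=\bar u_k-\operatorname{sgn}(B^T\lambda_k)/(2M)$ shows that $-\lambda_k^TB(u_k-\bar u_k)\ge c\|B^T\lambda_k\|-C$. Hence, for a fixed constant $C_0$,

$$V_k-V_{k+1}\ge c\,\pi_k-C_0,\qquad \pi_k:=\|x_k\|^2+\|B^T\lambda_k\|.\tag{A.1}$$

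Let $k^+=\min(k+n,n_2+1)$ and $\Sigma_k=\sum_{k\le l<k^+}\pi_l$. We claim that

$$\|\lambda_{k-1}\|\le C(1+\Sigma_k).\tag{A.2}$$

Let $z=\lambda_{k^+-1}$. By (2.1a), for $k-1\le l<k^+$ the vector $\lambda_l$ differs from $(A^T)^{k^+-1-l}z$ by at most $C(1+\Sigma_k)$. If $k^+=n_2+1$, then $z=0$. Otherwise $\|B^T(A^T)^lz\|\le C(1+\Sigma_k)$ for $0\le l<n$, and controllability gives $\|z\|\le C(1+\Sigma_k)$. In both cases (A.2) follows.

Thus $|V_k|\le C(1+\Sigma_k)^{3/2}$, while (A.1) gives $V_k-V_{k^+}\ge c\Sigma_k-nC_0$. So there is a constant $C_1>0$ such that

$$|V_k|>C_1\quad\Longrightarrow\quad V_{k^+}<V_k.\tag{A.3}$$

If some $V_k<-C_1$, iterating (A.3) gives $V_{n_2+1}<0$, which is false. Hence $V_k\ge-C_1$ for all $k$.

For the upper bound, $V$ increases by at most $C_0$ per step. Together with (A.3), this shows that $V_k\le C_1+nC_0$ implies $V_{k^+}\le C_1+nC_0$. Starting from $V_{n_1}=0$, we obtain $V_k\le C_1+2nC_0$ for all $k$. Now (A.1) bounds $\pi_k$, and (A.2) bounds the adjoints. ∎

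### A.2. Proof of Proposition 2.9

(a) Suppose that $B^Tw_l=0$ for the $n$ consecutive times ending at $k$. Then $w_k^TA^lB=0$ for $0\le l<n$, so $w_k=0$ by controllability, and the whole sequence vanishes. The support of a neutral mode therefore meets every $n$ consecutive times.

(b) Suppose that no such ratio is a root of unity. By Schmidt's theorem, the nonzero sequence $B^Tw_k$ has finitely many zeros, so $\kappa=1$.

Conversely, let $\zeta\ne\zeta'$ be eigenvalues of modulus one with $\zeta^\ell=\zeta'^\ell$ for some $\ell\geq1$. By controllability, $A^T$ has corresponding eigenvectors $z,z'$ with $B^Tz=B^Tz'=1$. The real or the imaginary part of $\zeta^{-k}z-\zeta'^{-k}z'$ is a neutral mode. Its support misses all multiples of $\ell$, so $\kappa<1$.

(c) The sequences $B^Tw_k$ are the nonzero multiples of $\cos(\pi ak/\ell+\varphi)$, with $\varphi$ arbitrary. Each vanishes on at most one residue class modulo $\ell$, and $\varphi=\pi/2$ gives one such class.

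(d) The neutral modes are the nonzero constant sequences, and the sparsest have one nonzero coordinate. ∎

### A.3. Proof of Lemma 4.1

Let $x_0=0$. Off $P$, put $u_k=0$. On $P$, choose $u_k\in\{-1,1\}$ with $u_kB^TAx_k\le0$. Put $\lambda_k=-2u_kB$. It remains to bound $x_k$.

Off $P$ the norm of the state does not change, and on $P$ we have

$$\|x_{k+1}\|^2=\|x_k\|^2+1-2|B^TAx_k|.$$

Any four consecutive times $k,\dots,k+3$ contain two consecutive times $l,l+1$ of $P$. For these,

$$|B^TAx_l|+|B^TAx_{l+1}|\ge|B^TAx_l|+|B^TA^2x_l|-1\ge|\sin\theta|\,\|x_l\|-1.$$

Since $\|x_l\|\ge\|x_k\|-2$, it follows that

$$\|x_{k+4}\|^2\le\|x_k\|^2+10-2|\sin\theta|\,\|x_k\|.$$

So $\|x_{k+4}\|\le\|x_k\|$ whenever $\|x_k\|\ge5/|\sin\theta|$. The norm grows by at most one per step, and therefore $\|x_k\|\le5/|\sin\theta|+7$ for all $k$. ∎
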